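# Exact Regret Bounds for $\mathcal H_\infty$-Norm Estimation of Multivariable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the sequential design of experiments that locate the largest gain of an unknown linear system with $m$ inputs and $m$ outputs. For $m=1$, the optimal regret is logarithmic and its constant is known. We give sharp bounds for every $m$. For reciprocal systems, which include all scalar ones, the optimal regret is logarithmic, and its constant is the same as if the singular directions were known. For arbitrary systems with $m\ge2$, the local minimax regret is asymptotically $2(m-1)\sigma\|G\|\sqrt T$, where $\sigma^2$ is the noise variance at the peak. The least power that must be spent at each other frequency remains logarithmic, and we find its exact constant.

## I. INTRODUCTION

A robust controller is designed against a bound on the $\mathcal H_\infty$ norm of the modelling error. Since this error has no model of its own, its norm must be measured, and the experiments should soon settle on the input that it amplifies most.

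Müller, Valenzuela, Proutiere and Rojas [1] cast this task, for scalar systems, as a bandit problem in which input power is spread over $K$ frequencies. Let $\mu_k$ be the response at frequency $k$, and let $k^*$ be the peak. Their Theorem 1 shows that a uniformly efficient strategy spends at least $(\sigma^2/|\mu_{k^*}-\mu_k|^2-o(1))\log T$ power at each $k\ne k^*$. Müller and Rojas [2], [3] later obtained the tight coefficient $\sigma_k^2/(|\mu_{k^*}|-|\mu_k|)^2$, which in [3] is attained with unknown, frequency-dependent variances. The scalar coefficient therefore cannot be improved.

With several inputs, the experimenter must also find a direction. Directions form a continuum with no gap around the optimum, so the finite-armed theory no longer gives even the order of the regret. This paper removes the restriction to scalar systems and keeps the constants exact:

1. For reciprocal systems, we extend the bound to all singular values at all frequencies. We attain it without knowledge of the singular directions, the variances or the horizon.
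2. For arbitrary systems, we find the exact off-peak power under the efficiency hypothesis of [1]. It is in general strictly larger than the sum of the scalar constants.
3. For arbitrary systems with $m\ge2$, we show that logarithmic regret is impossible and find the exact $\sqrt T$ constant.

The first two results each contain the tight scalar bound, and hence Theorem 1 of [1], as the case $m=1$.

Multivariable gains have been estimated by power iterations [4], and minimax bounds on the scalar estimation error appear in [5]. Neither work gives regret bounds for the present problem. Bandit principal component analysis [6] uses scalar feedback and concerns worst-case rates. In adaptive linear-quadratic control, Liu [7] separates logarithmic from square-root regret, up to constant factors, according to whether optimal operation identifies the optimal controller. Reciprocity plays that role here. Our algorithms follow the test-or-explore pattern of structured bandits [8], [9]. We also use an observation of Lai and Robbins [10], [11]: the squared design errors of stochastic approximation accumulate logarithmically, and these errors are themselves informative.

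Section II states the problem and Section III gives the lower bounds. Section IV presents matching algorithms, Section V an example, and Section VI the conclusions. All proofs are in the Appendix.

### A. Notation

The conjugate, transpose and conjugate transpose of $A$ are $\bar A$, $A^\top$ and $A^H$, and $\imath^2=-1$. We write $|x|$ for the Euclidean norm, $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\succeq$ for the semidefinite order. For unit vectors,
$$\operatorname{dist}(a,a'):=\|aa^H-a'a'^H\|=(1-|a^Ha'|^2)^{1/2}.$$
Constants $C$ are deterministic and independent of time. They may depend on the system and the noise variances.

## II. PROBLEM STATEMENT

### A. Problem set-up

We use the frequency-domain model of [1] with vector signals. Let $G_k\in\mathbb C^{m\times m}$ be the response at the $k$-th grid frequency, $G:=\operatorname{diag}(G_1,\dots,G_K)$ and $d:=Km\ge2$. In experiment $t$, a strategy chooses a unit vector $u_t\in\mathbb C^d$ from past data, possibly at random, and observes
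$$y_t=Gu_t+e_t .$$
The $e_t$ are independent, centred, circular complex Gaussian vectors with covariance $\Sigma:=\operatorname{diag}(\sigma_1^2I_m,\dots,\sigma_K^2I_m)\succ0$. The output is recorded at all frequencies. Our algorithms use the unexcited ones only to estimate $\Sigma$.

Let $\mathcal G$ be the class of all such $G$. Let $\mathcal G_R$ be the subclass of *reciprocal* systems, defined by $G^\top=G$. Examples are impedances of RLC networks and structures with collocated actuators and sensors.

The singular values of $G$ are $s_1\ge\dots\ge s_d$, so $s_1=\|G\|$ is the $\mathcal H_\infty$ norm on the grid. We take orthonormal right singular vectors $v_i$, each supported on one frequency, and let $\nu_i$ be the noise variance at that frequency. The frequency of $v_1$ is $k^*$. For $G\in\mathcal G_R$, Takagi's factorization [12, Sec. 4.4] lets us choose the $v_i$ so that $G=\sum_is_i\bar v_iv_i^H$.

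### B. Objective

Let $V_T:=\sum_{t\le T}u_tu_t^H$, with diagonal blocks $V_{k,T}$. The power spent at frequency $k$ is $\operatorname{tr}V_{k,T}$, and the power spent in mode $i$ is $N_i(T):=v_i^HV_Tv_i$. The regret is
$$\mathcal R^\pi(G,T):=\sum_{t=1}^T\mathbb E\{s_1^2-|Gu_t|^2\}=\sum_{i\ge2}(s_1^2-s_i^2)\,\mathbb E N_i(T).$$

A strategy is *uniformly efficient* on a class if $\mathcal R^\pi(G,T)=o(T^\alpha)$ for all $\alpha>0$ and all $G$ in the class with $s_1>s_2$. It is *frequency efficient* if $\mathbb E\operatorname{tr}V_{k,T}=o(T^\alpha)$ for all $\alpha>0$, all $G\in\mathcal G$ with a unique peak frequency, and all $k\neq k^*$. For $m=1$, the regret and both notions of efficiency are those of [1].

## III. REGRET LOWER BOUNDS

### A. Reciprocal Systems

**Theorem 1** *Let $\pi$ be uniformly efficient on $\mathcal G_R$, and let $G\in\mathcal G_R$ have $s_1>s_2$. Then, for all $i\ge2$,*
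$$\liminf_{T\to\infty}\frac{\mathbb EN_i(T)}{\log T}\ge\frac{\nu_i}{(s_1-s_i)^2},\qquad\text{and hence}\qquad\liminf_{T\to\infty}\frac{\mathcal R^\pi(G,T)}{\log T}\ge\sum_{i\ge2}\nu_i\frac{s_1+s_i}{s_1-s_i}.\tag{1}$$

The proof perturbs only singular values, so (1) also binds a strategy that is told the directions. The harder fact, given in Theorem 4(a), is that (1) is attained when they are unknown.

### B. Arbitrary Systems

**Theorem 2** *Let $\pi$ be frequency efficient, and let $G\in\mathcal G$ have a unique peak frequency. For $k\ne k^*$, let $s_{k,1}\ge\dots\ge s_{k,m}$ be the singular values of $G_k$. Then*
$$\liminf_{T\to\infty}\frac{\mathbb E\operatorname{tr}V_{k,T}}{\log T}\ge\sigma_k^2\inf_{s_{k,1}^2/s_1<r<s_1}\ \sum_{i=1}^m\frac{r}{(s_1-r)(s_1r-s_{k,i}^2)}.\tag{2}$$

For $b,r>0$ and $s\ge0$ we have
$$(b-r)(b-s^2/r)\le(b-s)^2,\tag{3}$$
with equality only at $r=s$. Hence (2) strictly exceeds the reciprocal value $\sigma_k^2\sum_i(s_1-s_{k,i})^{-2}$, unless all the $s_{k,i}$ coincide.

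**Theorem 3** *Let $m\ge2$, and let $G\in\mathcal G$ have $s_1>s_2$. For every $\delta>0$ and all strategies $\pi_T$, which may depend on $T,G,\delta$ and $\Sigma$,*
$$\liminf_{T\to\infty}\ \sup_{G'\in\mathcal G:\ \|G'-G\|\le\delta}\frac{\mathcal R^{\pi_T}(G',T)}{\sqrt T}\ge2(m-1)\sigma_{k^*}s_1.\tag{4}$$
*For each fixed strategy, $\limsup_T\mathcal R^\pi(G,T)/\sqrt T\ge2(m-1)\sigma_{k^*}s_1$ for all $G$ outside a meagre subset of $\mathcal G$. In particular, no strategy is uniformly efficient on $\mathcal G$.*

## IV. THE MATRIX-THRESHOLD PROBING (MTP) ALGORITHM

### A. Estimation

Let $p$ be the complex dimension of the model class, which is $\mathcal G_R$ or $\mathcal G$. The first $d$ inputs are the coordinate vectors, so $V_d=I$. For $t\ge d$, let $\hat G_t$ be the least-squares estimate in the class, with singular values $\hat s_{1,t}\ge\hat s_{2,t}\ge\cdots$. Define
$$\hat\sigma_{k,t}^2:=\min\Big\{\log t,\ \frac1{mt}\sum_{\ell\le t}|(y_\ell-\hat G_tu_\ell)_k|^2\Big\},\qquad\varepsilon_t:=\frac1{\log t},\qquad b_t:=\hat s_{1,t}+\varepsilon_t,$$
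where $(\cdot)_k$ is the $k$-th block. Form $\hat\Sigma_t$ from these variances. Every input will use a single frequency, so $V_t$ is block diagonal.

### B. Input Design for Reciprocal Systems

Let $\hat v_t$ be a unit vector on one frequency with $\hat G_t\hat v_t=\hat s_{1,t}\bar{\hat v}_t$. Put $\hat S_t:=(\hat G_t^H\hat G_t)^{1/2}$ and $q_t(a):=t-a^HV_ta$. The threshold matrix is
$$H_t:=\beta_t\hat\Sigma_t(b_tI-\hat S_t)^{-2},\qquad\beta_t:=\begin{cases}\log t,&\text{if }q_t(\hat v_t)\le\log^6t\text{ and }\hat s_{1,t}-\hat s_{2,t}\ge\sqrt{\varepsilon_t},\\(p+4)\log t,&\text{otherwise.}\end{cases}$$

**Algorithm 1** (MTP). For $t=d,d+1,\dots$:

1. Compute $\hat G_t\in\mathcal G_R$, $\hat v_t$ and $H_t$.
2. If $V_t\succeq H_t$, call $t$ a *passing* index and apply $u_{t+1}=\hat v_t$.
3. Otherwise, call $t$ a *probing* index and apply a single-frequency unit eigenvector for the smallest eigenvalue of $V_t-H_t$.

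### C. Input Design for Arbitrary Systems

For nonzero $F\in\mathbb C^{m\times m}$ and $b>\|F\|$, let
$$\Phi(F,b):=[(b-r)(bI-F^HF/r)]^{-1},$$
where $r\in(\|F\|^2/b,b)$ minimizes the trace. Put $\Phi(0,b):=b^{-2}I$. The right side of (2) equals $\sigma_k^2\operatorname{tr}\Phi(G_k,s_1)$.

**Algorithm 2.** Run Algorithm 1 with $\hat G_t\in\mathcal G$ and two changes:

1. The $k$-th block of $H_t$ is $\beta_{k,t}\hat\sigma^2_{k,t}\Phi(\hat G_{k,t},b_t)$. Here $\beta_{k,t}=\log t$ if $\operatorname{tr}V_{k,t}\le\log^6t$, and $\beta_{k,t}=(p+4)\log t$ otherwise.
2. At a passing index, choose $k$ maximizing $\|\hat G_{k,t}\|$ and apply a unit eigenvector for the smallest eigenvalue of $V_{k,t}$.

**Algorithm 3** (horizon $T$ known; stop after $T$ experiments).

1. Apply each coordinate vector $\lceil T^{2/5}\rceil$ times. For the estimated block of largest norm, compute its singular values $\tilde s_j$, right singular vectors $\tilde v_j$ and noise level $\tilde\sigma$.
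2. Apply each $\tilde v_j$ a further $J_j$ times, where $J_1:=\lceil T^{3/4}\rceil$ and $J_j:=\lceil\tilde\sigma\tilde s_1\sqrt T/(\tilde s_1^2-\tilde s_j^2)\rceil$ for $2\le j\le m$.
3. Estimate this block from the data of step 2 alone, and apply its top right singular vector from then on.

### D. Optimality

**Theorem 4** *All three lower bounds are tight, for every $\Sigma$.*

*(a) For every $G\in\mathcal G_R$ with $s_1>s_2$, Algorithm 1 satisfies $N_i(T)/\log T\to\nu_i/(s_1-s_i)^2$ for all $i\geq2$, almost surely and in $L^1$.*

*(b) For every $G\in\mathcal G$ with a unique peak frequency and every $k\ne k^*$, under Algorithm 2 the ratio $\operatorname{tr}V_{k,T}/\log T$ converges to the right side of (2), almost surely and in $L^1$.*

*(c) For $m\geq2$, Algorithm 3 has regret $(2(m-1)\sigma_{k^*}s_1+o(1))\sqrt T$, uniformly on compact subsets of $\{G\in\mathcal G:s_1>s_2\}$.*

Part (a) has the following explanation. Errors in $\hat v_t$ leak power $(\Gamma_{jj}+o(1))\log T$ into each other mode $j$ at the peak frequency, where
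$$\Gamma_{jj}:=\frac{\nu_j}2\Big(\frac1{(s_1-s_j)^2}+\frac1{(s_1+s_j)^2}\Big)\le\frac{\nu_j}{(s_1-s_j)^2}.\tag{5}$$
This leakage never exceeds the power required by (1). MTP counts it as exploration and probes only for the difference.

## V. EXAMPLE

Take $K=m=2$ and unit noise variances. Let the singular values be $(1,\frac12)$ at the first frequency and $(\frac15,0)$ at the second. The optimal values are as follows.

| Model class | Regret | Power at the second frequency |
|---|---|---|
| Known directions | $\frac{11}2\log T$ | $\frac{41}{16}\log T$ |
| Reciprocal | $\frac{11}2\log T$ | $\frac{41}{16}\log T$ |
| Arbitrary | $2\sqrt T$ (local minimax) | $\frac{25}9\log T$ |

The two entries of the last row are attained by Algorithms 3 and 2, respectively, and the infimum in (2) is at $r=4/25$. In the reciprocal case, the mode with gain $\frac12$ needs power $4\log T$. Leakage supplies $\frac{20}9\log T$ of it and probing supplies $\frac{16}9\log T$.

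## VI. CONCLUSIONS

The lower bound of [1] has a sharp form for any number of inputs. Under reciprocity, unknown directions cost nothing to first order. Without it, the off-peak constant increases in general and the regret has order $\sqrt T$. Algorithm 3 uses the horizon, and we leave open the best $\sqrt T$ constant for strategies that do not.

## APPENDIX: PROOFS

### A. Preliminaries

For $B\succeq0$, write $\|F\|_B^2:=\operatorname{tr}(\Sigma^{-1}FBF^H)$, with inner product $\langle\cdot,\cdot\rangle_B$. The same notation is used for a single block. The first lemma is the usual change of measure [1], [13].

**Lemma 1** *Let $\Pi$ be an orthogonal projector. Suppose that $\mathbb E_G\operatorname{tr}((I-\Pi)V_T)$ and $\mathbb E_{G'}\operatorname{tr}(\Pi V_T)$ are $o(T^\alpha)$ for all $\alpha>0$. Then $\liminf_T\|G'-G\|^2_{\mathbb E_GV_T}/\log T\ge1$.*

*Proof:* By the chain rule, the numerator is the KL divergence between the two laws of the data. By data processing, it is at least $\mathbb P_G(A)\log(1/\mathbb P_{G'}(A))-\log2$ for any event $A$. For $A=\{\operatorname{tr}(\Pi V_T)\ge T/2\}$, Markov's inequality gives $\mathbb P_G(A)\to1$ and $\mathbb P_{G'}(A)=o(T^{\alpha-1})$. ∎

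The rest of this subsection concerns Algorithms 1 and 2. Let $D_t:=\hat G_t-G$. The next lemma uses the method of mixtures, as in [14].

**Lemma 2** *For deterministic $B\succ0$ and $\tau,x\ge1$,*
$$\mathbb P\{\exists t\ge d:\ \tau^{-1}B\preceq V_t\preceq\tau B,\ \|D_t\|_{V_t}^2\ge x\}\le(2\tau^2x)^pe^{1-x}.$$
*The same bound holds for a single block $(D_{k,t},V_{k,t})$.*

*Proof:* For $F$ in the model class, the normal equations show that the likelihood ratio of $G+F$ to $G$ is $\exp(2\operatorname{Re}\langle F,D_t\rangle_{V_t}-\|F\|_{V_t}^2)$. Average it with density proportional to $\exp(-\|F\|_\Lambda^2)$, where $\Lambda:=B/(\tau x)$. The result is a nonnegative martingale of mean one.

On the stated event, $V_t+\Lambda\preceq(1+1/x)V_t\preceq2\tau^2x\Lambda$. Completing the square shows that the martingale is at least
$$(2\tau^2x)^{-p}\exp\big(\|D_t\|^2_{V_t}/(1+1/x)\big)\ge(2\tau^2x)^{-p}e^{x-1}.$$
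Ville's inequality gives the claim. For one block, restrict $F$ to that block. ∎

Define
$$E_t:=\{\|D_t\|_{V_t}^2\le(p+3)\log t,\ \ |\hat\sigma_{k,t}^2/\sigma_k^2-1|\le t^{-1/4}\text{ for all }k\}.$$
The residual energy in block $k$ is the noise energy minus $\sigma_k^2\|D_{k,t}\|_{V_{k,t}}^2$. Lemma 2 with $B=\sqrt tI$ and $\tau=\sqrt t$, together with chi-square concentration, therefore gives $\mathbb P(E_t^c)\le Ct^{-2}$. On $E_t$, Cauchy–Schwarz gives
$$|D_ta|^2\le C(\log t)\,a^HV_t^{-1}a\quad\text{for all }a.\tag{6}$$

**Lemma 3** *(i) At most $d(2h+1)$ indices $t$ satisfy $u_{t+1}^HV_tu_{t+1}\le h$.*

*(ii) Let $t\ge d$, let $a,a'$ be unit vectors, and put $B=taa^H+I$ and $\tau=2d(1+q_t(a))$. Then*
$$a^HV_t^{-1}a\le\frac{d(1+q_t(a))}t,\qquad\tau^{-1}B\preceq V_t\preceq\tau B,\qquad q_t(a')\le2q_t(a)+2t\operatorname{dist}(a,a')^2.$$

*Proof:* (i) Sum $u_{t+1}u_{t+1}^H$ over $n$ such indices, in order, to obtain a matrix $X$. Each term raises the squared Frobenius norm by at most $2h+1$. Hence $n^2/d\le\|X\|_F^2\le n(2h+1)$.

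(ii) Let $(\lambda,w)$ be a top eigenpair of $V_t$. Then $\lambda\ge t/d$ and $\lambda\operatorname{dist}(a,w)^2\le q_t(a)$. Since $V_t^{-1}\preceq ww^H/\lambda+I-ww^H$, the first inequality follows. It implies $taa^H\preceq d(1+q_t(a))V_t$, so $B\preceq\tau V_t$. The bound $\operatorname{tr}(B^{-1}V_t)\le1+q_t(a)$ gives $V_t\preceq\tau B$. The last inequality follows from $q_t(a)=\sum_{\ell\le t}\operatorname{dist}(u_\ell,a)^2$. ∎

The final lemma is deterministic. It uses the quadratic potential of Blackwell [15].

**Lemma 4** *Let $X_t$ be Hermitian with $X_{t+1}=X_t+x_tx_t^H$, where $|x_t|\le1$ and $x_t\ne0$ for $O(\log T)$ indices $t\le T$. Let $A\succeq0$ and $Z_t:=X_t-A\log t$. If $Z_t\succeq-o(\log t)I$ and $x_t^HZ_tx_t\le o(\log t)$, then $Z_t=o(\log t)$.*

*Proof:* We have $\operatorname{tr}(Z_tA)\ge-o(\log t)$. Expanding the square gives
$$\|Z_{t+1}\|_F^2-\|Z_t\|_F^2\le o(\log t)(\mathbf 1_{x_t\ne0}+1/t).$$
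Summing yields $\|Z_T\|_F^2=o(\log^2T)$. ∎

### B. Proofs of Theorems 1 and 2

For Theorem 1, take $G'=G+(s_1-s_i+\epsilon)\bar v_iv_i^H\in\mathcal G_R$. Its largest singular value is simple, with vector $v_i$, so Lemma 1 applies with $\Pi=v_1v_1^H$. The divergence is $(s_1-s_i+\epsilon)^2\mathbb EN_i(T)/\nu_i$. Let $\epsilon\downarrow0$.

For Theorem 2, assume that the lower limit is finite. Take a subsequence attaining it along which $\mathbb EV_{k,T}/\log T\to X$. Apply Lemma 1 with $\Pi$ the projector on frequency $k^*$. It gives
$$\operatorname{tr}(DXD^H)\ge\sigma_k^2\quad\text{whenever }\|G_k+D\|\ge s_1,$$
where the case of equality follows by continuity. In particular $X\succ0$, since otherwise a large multiple of $xx^H$ with $x\in\ker X$ would violate this inequality.

For a unit vector $x$, write $G_kx=|G_kx|y$ with $|y|=1$. The choice $D=(s_1-|G_kx|)\,yx^HX^{-1}/(x^HX^{-1}x)$ has $(G_k+D)x=s_1y$. Therefore
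$$\sigma_k^2\,x^HX^{-1}x\le(s_1-|G_kx|)^2 .$$
Work in the right singular basis of $G_k$. Fix $|x_i|^2=w_i$ and average over independent uniform phases. Since $(X^{-1})_{ii}\ge1/X_{ii}$, the numbers $a_i:=\sigma_k^2/X_{ii}$ satisfy
$$\sum_iw_ia_i\le\Big(s_1-\sqrt{\textstyle\sum_iw_is_{k,i}^2}\Big)^2=\sup_{0<r<s_1}\sum_iw_i(s_1-r)(s_1-s_{k,i}^2/r)$$
for every probability vector $w$.

The last sum is linear in $w$ and concave in $r$, and the simplex is compact. By the minimax theorem, for each $0<\epsilon<\min_ia_i$ there is a single $r$ such that $(s_1-r)(s_1-s_{k,i}^2/r)\ge a_i-\epsilon$ for all $i$. This $r$ is admissible in (2). The right side of (2) is thus at most $\sum_i\sigma_k^2/(a_i-\epsilon)$, which tends to $\operatorname{tr}X$ as $\epsilon\downarrow0$. ∎

### C. Proof of Theorem 3

We use the integration by parts behind the van Trees inequality [16], which was applied to regret in [17]. Our direction of differentiation depends on the data.

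After blockwise unitary changes of input and output, $G=\operatorname{diag}(s_i)$ and the $v_i$ are coordinate vectors. Let $\mathcal J$ index the $m-1$ modes other than $v_1$ at frequency $k^*$. Put $g_j:=s_1^2-s_j^2$ and $\sigma:=\sigma_{k^*}$.

Let $G_\theta:=G+v_1\theta^H$, with $\theta$ supported on $\{1\}\cup\mathcal J$. Give the $2m$ real coordinates of $\theta$ independent densities $\eta^{-1}\cos^2(\pi x/2\eta)$ on $[-\eta,\eta]$. Here $\eta$ is small enough that $\|G_\theta-G\|\le\delta$. Constants below do not depend on $\eta$ unless so marked.

The top right singular vector $f(\theta)$, normalized by $f_1>0$, is smooth. It satisfies $f_j=s_1\theta_j/g_j+O(|\theta|^2)$ for $j\geq2$. The loss matrix $L:=\|G_\theta\|^2I-G_\theta^HG_\theta$ satisfies
$$Lf=0,\qquad L=\operatorname{diag}(g_j)+O(\eta),\qquad L\succeq\tfrac12g_2(I-ff^H).$$
Write $V=V_T$. The Bayes regret is $R=\mathbb E\operatorname{tr}(VL)$. It suffices to consider horizons for which $R\le2(m-1)\sigma s_1\sqrt T$.

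Let $(\lambda,w)$ be a top eigenpair of $V$ with $w_1\ge0$, and put $V':=V-\lambda ww^H$. Both $\operatorname{tr}V'$ and $\lambda\operatorname{dist}(w,f)^2$ are at most $T-f^HVf$, whose mean is at most $C\sqrt T$. Hence the event
$$A:=\{\lambda\ge(1-\eta)T,\ |w-v_1|\le\sqrt\eta\},$$
which depends only on the data, has probability tending to one.

For $j\in\mathcal J$, define
$$c_j:=\mathbf 1_A(w_1v_j-\bar w_jv_1),\qquad I_j:=\mathbb E\{c_j^HVc_j\},\qquad M_j:=\mathbb E\{\mathbf 1_A|w_j-f_j|^2\}.$$
Since $c_j\perp w$, we have $c_j^HVc_j=c_j^HV'c_j\le V'_{jj}+C\sqrt\eta\operatorname{tr}V'$. On $A$ we also have $|w_1-f_1|^2\le C\sum_{j\ge2}|w_j-f_j|^2$, so
$$w^HLw=(w-f)^HL(w-f)\ge(1-C\eta)\sum_{j\ge2}g_j|w_j-f_j|^2.$$
Inserting these bounds in $\operatorname{tr}(VL)=\lambda w^HLw+\operatorname{tr}(V'L)$ gives
$$R\ge\sum_{j\in\mathcal J}g_j\big((1-C\eta)TM_j+I_j\big)-C\sqrt{\eta T}.\tag{7}$$

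Given the data, the log-likelihood is $-\theta^HV\theta/\sigma^2$ plus a real-affine function of $\theta$. Let $\psi$ be the derivative of the log-posterior along $c_j$. The posterior density and its gradient vanish on the boundary of the cube, so integration by parts gives
$$\mathbb E\psi^2=-\mathbb E\,\partial_{c_j}\psi\le\frac{2I_j}{\sigma^2}+C_\eta,\qquad\mathbb E\{\psi\operatorname{Re}(w_j-f_j)\}=\mathbb E\,\partial_{c_j}\operatorname{Re}f_j\ge\frac{s_1}{g_j}(1-C\sqrt\eta)\mathbb P(A).$$
The same holds for the direction $\imath c_j$ and the imaginary part. Applying Cauchy–Schwarz to both and adding,
$$M_j\ge(1-C\sqrt\eta-o(1))\frac{s_1^2\sigma^2}{g_j^2(I_j+C_\eta)}.$$
By the arithmetic–geometric mean inequality, each summand in (7) is at least $2\sigma s_1\sqrt T(1-C\sqrt\eta-o(1))$. Letting $T\to\infty$ and then $\eta\downarrow0$ proves (4).

Now fix a strategy. The map $G\mapsto\mathcal R^\pi(G,T)$ is continuous by Pinsker's inequality. Take a closed ball in $\{s_1>s_2\}$, a number $c$ below the minimum of $2(m-1)\sigma_{k^*}s_1$ on it, and an integer $n$. The points of the ball with $\mathcal R^\pi(G,T)\le c\sqrt T$ for all $T\ge n$ form a closed set, which has empty interior by (4). Countably many such sets, together with the nowhere dense set $\{s_1=s_2\}$, cover all exceptions. The last assertion follows from Baire's theorem. ∎

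### D. Proof of Theorem 4(a)

Let $U=[v_1,\dots,v_d]$. Replace inputs by $U^Hu$ and outputs by $U^\top y$. This preserves symmetry, the frequency blocks, the identity $V_d=I$ and the rules for $t\geq d$. We may thus assume that $G=\operatorname{diag}(s_i)$ and $\Sigma=\operatorname{diag}(\nu_i)$.

Put $P:=I-v_1v_1^H$ and $Q_t:=q_t(v_1)=\sum_{i\geq2}N_i(t)$. Let $n_T$ count the probing indices up to $T$. Since $\|H_t\|\le C\log^4t$, Lemma 3(i) gives
$$n_T\le C\log^4T.\tag{8}$$
We drop the subscript $t$ when it is fixed. The equation defining $\hat v$ reads
$$\hat s_1\bar{\hat v}_j-s_j\hat v_j=(D\hat v)_j,\qquad\text{which implies}\qquad\sum_j(\hat s_1-s_j)^2|\hat v_j|^2\le|D\hat v|^2.\tag{9}$$

*Step 1: The test is rarely passed with a wrong gain.* Let $s_0:=(s_1+s_2)/2$. Call $t$ *bad* if $E_t$ fails, or if $t$ is passing and $\hat s_1\le s_0$. We claim that the total number $N_{\rm bad}$ of bad indices has finite mean.

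Let $t$ be large and passing, and suppose that $E_t$ holds and $\hat s_1\le s_0$. Then $(s_1/b)^2\ge1+3\kappa$ for a fixed $\kappa>0$. Put $A:=(bI-\hat S)^{-1/2}$ and $N:=A^\top DA$. We have
$$\|D\|_V^2\ge(1-t^{-1/4})\beta\|DA^2\|_F^2\ge(1-t^{-1/4})\beta\|N\|_F^2.\tag{10}$$
For the second inequality, write $A=W\operatorname{diag}(\alpha_i)W^H$ with $W$ unitary. The matrix $W^\top DW$ is symmetric, and $\alpha_i^4+\alpha_j^4\ge2\alpha_i^2\alpha_j^2$.

For a unit vector $x$, put $z:=b-x^H\hat Sx$ and $z':=b-\bar x^H\hat S\bar x$. Both lie in $(0,b]$. The Takagi factorization of $\hat G$ gives $|x^H\hat Gx|\le b-(z+z')/2$. Also $(A^{-1}\bar x)^\top NA^{-1}x=x^HDx$. Hence
$$\frac{|NA^{-1}x|}{|A^{-1}x|}\ge\frac{|x^HDx|}{\sqrt{zz'}}\ge1+\frac{2(x^HGx-b)}{z+z'}.\tag{11}$$
Taking $x=v_1$ gives $\|N\|\ge s_1/b$. By (10) and $E_t$, this rules out $\beta=(p+4)\log t$. We therefore have $q_t(\hat v)\le\log^6t$ and $\hat s_1-\hat s_2\ge\sqrt\varepsilon$.

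By (6) and Lemma 3(ii), $|D\hat v|^2\le Ct^{-1}\log^7t$. Let $s$ be the singular value of $G$ nearest to $\hat s_1$. Let $\mathcal V$ be its right singular subspace and $r:=\dim\mathcal V$. By (9), both $|\hat s_1-s|$ and the distance from $\hat v$ to $\mathcal V$ are at most $C|D\hat v|$. In particular, $b-2\varepsilon\le s<s_1$.

The vectors in $\mathcal V\oplus\mathbb Cv_1$ orthogonal to $\hat v$ form a space of dimension at least $r$. Its unit vectors have $x^HGx\ge s$ and $z\ge\sqrt\varepsilon$. By (11) and the Courant–Fischer theorem, the $r$-th singular value of $N$ is at least $1-4\sqrt\varepsilon$. Thus $\|N\|_F^2\geq1+3\kappa+(r-1)(1-4\sqrt\varepsilon)^2$, and for large $t$,
$$\|D\|_V^2\ge(r+2\kappa)\log t.\tag{12}$$

The unit vectors of $\mathcal V$ modulo phase form a compact manifold of real dimension $2(r-1)$. It has a deterministic $t^{-1/2}$-net with $O(t^{r-1})$ points. By Lemma 3(ii), some net point $a$ has $q_t(a)\le C\log^7t$. Apply Lemma 2 at each net point, with $B=taa^H+I$, $\tau=C\log^7t$ and the level in (12). Summing over the net and over the finitely many $\mathcal V$ bounds the probability by $Ct^{-1-\kappa}$. This proves the claim.

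*Step 2: Consistency.* At a passing index that is not bad, (6) and (9) give
$$|Pu_{t+1}|^2\le C(\log t)\,u_{t+1}^HV_t^{-1}u_{t+1}.$$
The quadratic forms on the right are at most one, so their sum over $d\leq t<T$ is at most $2\log\det V_T\le2d\log T$. Together with (8), this gives
$$Q_T\le N_{\rm bad}+C\log^4T.\tag{13}$$

For $\eta>0$, let $T_\eta\ge d$ be the first time from which $E_t$, $Q_t\le\sqrt t$ and $\|D_t\|\le\eta$ always hold. We show that $\mathbb E\log^4T_\eta<\infty$.

Fix a small $\alpha>0$ and let $n$ be large. Except with probability $O(n^{-\alpha})$, we have $N_{\rm bad}\le n^\alpha$, and $E_t$ holds for all $t\ge n$. By (13) and Lemma 3(ii), Lemma 2 then applies on $[n,4n]$ with $B=nv_1v_1^H+I$ and $\tau=Cn^\alpha$. Excluding a further probability $O(n^{-\alpha})$, we obtain $\|D_t\|_{V_t}^2\le(2p+2)\alpha\log n$ on this interval.

By (8), there is a passing index $t_0\in[n,2n]$. For $t\in[t_0,4n]$ we have $V_t\succeq(\log n)\Sigma/(2b_{t_0}^2)$, and hence
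$$\|D_t\|\le b_{t_0}\sqrt{(4p+4)\alpha}.$$
For small $\alpha$, the case $t=t_0$ gives $b_{t_0}\le s_1+1+b_{t_0}/2$. So $b_{t_0}\le2(s_1+1)$, and $\|D_t\|\le\eta$ on $[2n,4n]$ if $\alpha$ is small enough. Also $Q_t\le\sqrt t$ there, by (13). Summing over dyadic $n$ gives $\mathbb P(T_\eta>t)=O(t^{-\alpha})$, which proves the moment bound. In particular, $D_t\to0$ almost surely.

*Step 3: The error in the direction.* Let $t\ge T_\eta$, with $\eta$ small. The constants in this step are independent of $\eta$. The vector $\hat v$ now lies at frequency $k^*$. Rows $j\ge2$ of (9) give
$$|P\hat v|\le C|PDv_1|.\tag{14}$$
Row 1 gives $\operatorname{Im}\hat v_1=O(\|D\|)$. Up to a sign, which does not affect $\hat v\hat v^H$, we thus have $\hat v_1=1+O(\|D\|)$.

With $\mathcal J$ as in Appendix C, define the real-linear map
$$\Psi(w)_j:=\mathbf 1_{j\in\mathcal J}\Big(\frac{\operatorname{Re}w_j}{s_1-s_j}-\imath\frac{\operatorname{Im}w_j}{s_1+s_j}\Big).$$
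Solving rows $j\ge2$ of (9) gives $P\hat v=\Psi(Dv_1)+O(\|D\|\,|PDv_1|)$.

Put $M:=\sum_{\ell\le t}e_\ell u_\ell^H$ and $a_t:=t^{-1}\sum_{\ell\le t}|Pu_\ell|$, so that $\|V_t-tv_1v_1^H\|\le ta_t$. For $j\in\mathcal J$, the normal equation in the symmetric class is $(DV-M)_{j1}+(DV-M)_{1j}=0$. Therefore
$$D_{j1}=(M_{j1}+M_{1j})/t+O(\|D\|a_t).$$

Write $u_{\ell,1}=\phi_\ell|u_{\ell,1}|$ with $|\phi_\ell|=1$, taking $\phi_\ell=1$ if $u_{\ell,1}=0$. Set $\zeta_t:=\sum_{\ell\le t}\bar\phi_\ell e_\ell$. By circular symmetry, $\zeta_t$ is a Gaussian random walk with step covariance $\Sigma$. The process
$$M_{j1}+M_{1j}-\zeta_{t,j}=\sum_{\ell\le t}\big(\bar\phi_\ell e_{\ell,j}(|u_{\ell,1}|-1)+e_{\ell,1}\bar u_{\ell,j}\big)$$
is a martingale with second moment at most $C\,\mathbb EQ_t\le C\log^4t$. Consequently, there are $\xi_t\ge0$ such that
$$P\hat v_t=\Psi(\zeta_t)/t+O\big(\|D_t\|(|\zeta_t|/t+a_t)+\xi_t\big),\qquad\mathbb E\sum_t\xi_t^2<\infty.\tag{15}$$
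Hardy's inequality for running averages gives
$$\sum_{t\le T}a_t^2\le4Q_T.\tag{16}$$

*Step 4: Uniform integrability.* For $t\ge T_\eta$, equations (6) and (14) and Lemma 3(ii) give
$$q_t(\hat v_t)\le C(1+Q_t)\log t.\tag{17}$$
Let $H_t'$ be $H_t$ with its eigenvalue along $\hat v_t$ replaced by zero. Then $\|H_t'\|\le C\log t$. A probing input $u=u_{t+1}$ satisfies
$$|\hat v^Hu|^2\le(\hat v^HV^{-1}\hat v)(u^HVu)\le Ct^{-1/2}\log^5t.$$
It follows that
$$u^HV_tu<u^HH_tu\le u^HH_t'u+C.\tag{18}$$
Lemma 3(i) now improves (8) to $n_T\le C\log^4T_\eta+C\log T$.

Let $Y_T:=\sum_{t\le T}|\zeta_t|^2/t^2$. By Minkowski's inequality, its $L^2$ norm is $O(\log T)$. From (15) and (16),
$$Q_T\le Q_{T_\eta}+n_T+CY_T+C\eta^2Q_T+C\sum_t\xi_t^2.\tag{19}$$
Fix $\eta$ with $C\eta^2\le1/2$. The variable $Q_{T_\eta}$ is integrable by (13) and Step 2. Hence $Q_T/\log T$ is uniformly integrable, and it remains to prove almost sure convergence.

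*Step 5: The leakage.* Let $\chi_t:=(\operatorname{Re}\zeta_t,\operatorname{Im}\zeta_t)$. Then
$$\frac1{\log T}\sum_{t\le T}\frac{\chi_t\chi_t^\top}{t^2}\to\operatorname{cov}\chi_1\quad\text{almost surely}.\tag{20}$$
Indeed, entries of the terms with indices $\ell\le t$ have covariance $O(t^{-2})$, so each entry of the sum has variance $O(\log T)$. Chebyshev's inequality and the Borel–Cantelli lemma give (20) along $T=\lceil e^{n^2}\rceil$. Monotonicity in the semidefinite order extends it to all $T$.

From now on, we argue on a fixed sample path. By (19) and (20), $Q_T=O(\log T)$. Since $D_t\to0$, the squared remainders in (15) sum to $o(\log T)$, by (16) and (20). The probing indices contribute a finite amount to $Y_T$, by (8) and the bound $|\zeta_t|^2=O(t\log t)$.

Let $W_T$ be the sum of $Pu_{t+1}u_{t+1}^HP$ over passing indices $t<T$. It follows that
$$W_T=(\Gamma+o(1))\log T,\qquad\Gamma:=\mathbb E\{\Psi(\zeta_1)\Psi(\zeta_1)^H\}.\tag{21}$$
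The matrix $\Gamma$ is diagonal, with entries (5) on $\mathcal J$ and zeros elsewhere.

For $0<\gamma<1$, Cauchy–Schwarz gives
$$ta_t\le d+n_t+\sqrt{\gamma t\operatorname{tr}W_t}+\sqrt{t\operatorname{tr}(W_t-W_{\lfloor\gamma t\rfloor})}.$$
By (21), the last trace is $o(\log t)$. As $\gamma$ is arbitrary,
$$ta_t^2=o(\log t).\tag{22}$$

*Step 6: Probing supplies the difference.* By (13) and (17), $q_t(\hat v_t)=O(\log^5t)$. Since also $D_t\to0$, we have $\beta_t=\log t$ eventually, and
$$\frac{H_t'}{\log t}\to H_\infty:=\operatorname{diag}\Big(0,\frac{\nu_2}{(s_1-s_2)^2},\dots,\frac{\nu_d}{(s_1-s_d)^2}\Big).$$
By (5), $H_\infty-\Gamma\succeq0$. We apply Lemma 4 with $A=H_\infty-\Gamma$ and $X_t=PV_tP-W_t$. By (21),
$$Z_t=PV_tP-H_\infty\log t+o(\log t).$$

For large $t$ there is a passing index $t_0\in[t/2,t]$, and $V_t\succeq H_{t_0}'$. Hence $Z_t\succeq-o(\log t)I$.

At a probing index, put $u=u_{t+1}$ and $x=Pu$. Minimizing over the first coordinate of $u$ and using (22),
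$$u^HV_tu\ge x^HV_tx-\frac{(ta_t)^2}{t-Q_t}=x^HV_tx-o(\log t).$$
With (18), this gives $x^HZ_tx\le o(\log t)$. Lemma 4 yields $PV_TP/\log T\to H_\infty$, and the diagonal entries give the assertion. ∎

### E. Proof of Theorem 4(b)

For unit $x$, inequality (3) and the trial value $r=\|F\|$ give
$$x^H\Phi(F,b)^{-1}x\le(b-|Fx|)^2,\qquad\Phi(F,b)\succeq b^{-2}I,\qquad\operatorname{tr}\Phi(F,b)\le\frac m{(b-\|F\|)^2}.\tag{23}$$
For $F\ne0$, the trace minimized in the definition of $\Phi$ is strictly convex in $r$ and diverges at both endpoints. Thus $\Phi$ is well defined and continuous there. Continuity at $F=0$ follows from (23). The last bound in (23) also shows that (8) remains valid.

Let $s_0$ be the midpoint of $s_1$ and $\max_{k\ne k^*}\|G_k\|$, and define bad indices as before. Consider a large passing $t$ for which $E_t$ holds and $\hat s_1\le s_0$. Within block $k^*$,
$$\frac{s_1^2}{b^2}(b-|\hat Gv_1|)^2\le|Dv_1|^2\le\sigma_{k^*}^2\|D_{k^*}\|^2_{V_{k^*}}\,v_1^HV^{-1}v_1 .$$
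By (23), this gives $\|D_{k^*}\|_{V_{k^*}}^2\ge(1+2\kappa)\beta_{k^*}$ for a fixed $\kappa>0$. On $E_t$, this forces $\beta_{k^*}=\log t$, and so $\operatorname{tr}V_{k^*}\le\log^6t$. Lemma 2 with $B=I$ and $\tau=\log^6t$ bounds the probability by $Ct^{-1-\kappa}$. Hence $\mathbb EN_{\rm bad}<\infty$.

Suppose that a passing index is not bad but selects $k\ne k^*$. Then $\|D_k\|\ge s_1-s_0$, so $E_t$ gives $\lambda_{\min}(V_k)\le C\log t$. By Lemma 3(i), there are at most $C\log T$ such indices up to $T$. Therefore
$$\sum_{k\ne k^*}\operatorname{tr}V_{k,T}\le N_{\rm bad}+C\log^4T.\tag{24}$$
Applied to the passing indices that select $k^*$, Lemma 3(i) gives
$$d(2\lambda_{\min}(V_{k^*,t})+1)\ge t-N_{\rm bad}-C\log^4t.$$
So $\|D_{k^*,t}\|^2\le Ct^{-1}\log t$ for large $t$, whenever $E_t$ holds and $N_{\rm bad}\le t/2$.

Now repeat the dyadic argument of Step 2. By (24), Lemma 2 applies to each block $k\ne k^*$ with $B=I$ and $\tau=Cn^\alpha$. By (23), a passing index $t_0$ again gives $V_t\succeq(\log n)\Sigma/(2b_{t_0}^2)$. The peak block has just been bounded directly. We conclude that $E_t$ and $\|D_t\|\le\eta$ hold from a time $T_\eta$ with $\mathbb E\log^4T_\eta<\infty$.

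For small $\eta$ and $t\ge T_\eta$, a frequency $k\ne k^*$ is used only for probing, and $\|H_{k,t}\|\le C\log t$. By (24) and Lemma 3(i),
$$\operatorname{tr}V_{k,T}\le N_{\rm bad}+C\log^4T_\eta+C\log T,$$
which gives uniform integrability. Almost surely, $H_{k,t}/\log t\to A:=\sigma_k^2\Phi(G_k,s_1)$. The passing and probing inequalities supply the two hypotheses of Lemma 4 for $X_t=V_{k,t}$. Hence $V_{k,T}/\log T\to A$. ∎

### F. Proof of Theorem 4(c)

All estimates below are uniform on compact subsets of $\{s_1>s_2\}$. Except with probability $O(1/T)$, step 1 estimates $G$ and the noise levels within $T^{-1/6}$. The exceptional event costs $O(1)$, and step 1 itself costs $O(T^{2/5})$. Condition on a successful step 1, so that the selected block is $k^*$.

Restrict all matrices to this block. Put $\sigma:=\sigma_{k^*}$, $L:=s_1^2I-G^HG$ and $\tilde g_j:=\tilde s_1^2-\tilde s_j^2$. Let $L^+$ be the pseudoinverse of $L$. Because $s_1$ is simple,
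$$\operatorname{dist}(\tilde v_1,v_1)=O(T^{-1/6}),\qquad\tilde v_j^HL\tilde v_j=\tilde g_j+o(1),\qquad\tilde v_j^HL^+\tilde v_j=\tilde g_j^{-1}+o(1)\quad(j\ge2).$$
Step 2 therefore costs $O(T^{5/12})+((m-1)\sigma s_1+o(1))\sqrt T$.

Let $D$ be the estimation error in step 3. The vectors $D\tilde v_j$ are independent, centred and Gaussian, with covariances $\sigma^2I/J_j$. Put $h:=(G^HD+D^HG)v_1$. Up to phase, the final input is $v_1+L^+h+O(\|D\|^2)$, so its loss is $h^HL^+h+O(\|D\|^3)$.

We have $\mathbb E\|D\|^3=O(T^{-3/4})$ and $\mathbb E|Dv_1|^2=O(T^{-3/4})$. The vector $D^HGv_1$ has covariance $\sigma^2s_1^2\sum_j\tilde v_j\tilde v_j^H/J_j$. The expected loss per experiment in step 3 is thus
$$\sum_{j=2}^m\frac{\sigma^2s_1^2}{J_j\tilde g_j}+o(T^{-1/2})=\frac{(m-1)\sigma s_1+o(1)}{\sqrt T}.$$
Step 3 lasts $T-o(T)$ experiments. Adding the three costs proves the claim. ∎
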